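# Pilot-Affine Risk Without Posterior Limits: How Differencing the Bias Gives the Budget Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that must be affine in most of its labels pays for the bending of its model. Han et al. (2026) determined this cost on a compact manifold: the normalized minimax risk is the dimension of an osculating space, with a curvature-dependent transition at the square-root budget. Their lower bounds rest on a multiscale limit theorem for the posterior covariance. We prove both laws at full strength without forming a posterior. For the staircase, we place a finite grid below the resolution of the pilot. Finite differences of the bias then force the readout matrix to fix the osculating space. At the square-root budget, integration by parts and the Cauchy–Schwarz inequality give the exact constant. The staircase proof also covers non-Gaussian noise and manifolds of finite smoothness.

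## 1 Introduction

An affine map can follow a curved model only by passing extra directions, and each direction it passes admits noise. A preliminary sample helps because it shrinks the piece of the model that the map must follow. How precisely must we understand this sample to identify the optimal risk?

Han et al. (2026) study predictors that use $k$ pilot labels freely and are affine in the other $r=n-k$. Their main theorem states that, for $k^q\ll n\ll k^{q+1}$, the minimax risk is asymptotic to $D_q/n$. Here $D_q$ is the largest dimension of an osculating space of order $q$. A companion theorem gives the constant when $n/k^2\to\tau$. Both lower bounds describe the posterior in detail, through all its polynomial moments in randomly centered charts and then through its covariance at several scales.

Much less information is needed. Once the pilot has chosen a matrix $A$ and an intercept $b$, the bias along a chart $h$ is $(A-I)h(u)+b$. Differencing in $u$ removes the intercept and leaves $A-I$ applied to approximate derivatives of $h$. A small bias therefore forces $A$ to be nearly the identity on the span of these derivatives, which costs one unit of variance per dimension. When $k^q\ll n$, the differences can be taken between points so close together that the pilot cannot tell them apart.

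This paper contributes:

1. **An elementary proof of the staircase.** The lower bound uses $(q+1)^d$ points on the $d$-dimensional manifold, the overlap of their pilot densities and one convergent subsequence of matrices.
2. **A direct proof of the curvature transition.** Integration by parts determines the limiting inner product of any bounded-risk rule with the attaining rule. Cauchy–Schwarz then gives the sharp bound.
3. **Weaker hypotheses.** The same staircase proof applies to $C^{q+1}$ manifolds and to any pilot noise with a density and enough moments.

## 2 Related work

**Pilot-affine prediction.** The model, Theorems 3.1 and 3.2 and both attaining rules are due to Han et al. (2026), whose proofs are the only earlier ones we know. Our upper bounds keep their bias–variance and Taylor arguments, but drop the tubular neighborhood and the exceptional event. Our lower bounds follow a different route, and we use none of their lemmas. The problem descends from one-step estimation (Le Cam, 1956; Su & Wang, 2025) and linear minimax theory (Donoho et al., 1990).

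**Indistinguishable hypotheses.** Bounding risk through overlapping densities is Le Cam's method (Le Cam, 1973; Tsybakov, 2009). Merhav (2024) gives recent bounds with several test points. Finite differences enter variance bounds for unbiased estimators in Chapman & Robbins (1951) and Fraser & Guttman (1952). We apply the overlap argument to the pilot alone and take differences of the conditional bias. The overlap tends to one, so no constant is lost.

**Information inequalities.** Testing an error against higher derivatives of a density goes back to Bhattacharyya (1946). Bayesian forms appear in Van Trees (1968) and Weinstein & Weiss (1988). Gill & Levit (1995) and Gassiat & Stoltz (2024) use the first-order inequality in place of local asymptotic theory, and Han et al. use it for their benchmarks over unrestricted estimators. Our critical lower bound adapts the second-order device to the bias of a pilot-affine rule. We derive the identities we need directly.

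## 3 Geometric laws from the conditional bias

Throughout, $M\subset\mathbb R^N$ is a known smooth embedded manifold of dimension $d\ge1$ that is compact, connected and has no boundary. For an unknown $v\in M$ and $r=n-k$, the data are

$$Z_0=v+k^{-1/2}\varepsilon_0,\qquad Z_1=v+r^{-1/2}\varepsilon_1,$$

with independent $\varepsilon_0,\varepsilon_1\sim N(0,I_N)$. A *pilot-affine* rule is $\widehat v=AZ_1+b$, where $A$ and $b$ are Borel functions of $Z_0$ and an independent seed $\omega$. The minimax risk over all such rules is

$$R_M(k,r)=\inf_{A,b}\ \sup_{v\in M}\mathbb E_v\|\widehat v-v\|^2 .$$

Limits are taken along an arbitrary sequence of budgets $(k,n)$, with $M$ fixed. Both regimes below have $r/n\to1$, so we may normalize by either $r$ or $n$.

**From risk to bias.** Integrating out $\varepsilon_1$ gives an identity in $[0,\infty]$:

$$r\,\mathbb E_v\|\widehat v-v\|^2=\mathbb E_v L(A,b;v),\qquad L(A,b;v)=\|A\|_F^2+r\|(A-I)v+b\|^2. \tag{1}$$

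The main block plays no further role.

For a chart (local parametrization) $h$ with $h(0)=x$, the osculating space and its largest dimension are

$$V_q(x)=\operatorname{span}\{\partial^\alpha h(0):1\le|\alpha|\le q\},\qquad D_q=\max_{x\in M}\dim V_q(x).$$

By the chain rule, every chart gives the same space. Its dimension may depend on $x$.

**Theorem 3.1** (Risk staircase; Han et al., 2026)**.** *Let $q\ge1$ be an integer, and suppose that $k\to\infty$, $k^q/n\to0$ and $n/k^{q+1}\to0$. Then*

$$nR_M(k,n-k)\longrightarrow D_q .$$

To describe the attaining rule, let $p=p(Z_0)$ be a Borel choice of a point of $M$ nearest to $Z_0$. One exists because a continuous function on $\mathbb R^N\times M$, with $M$ compact, has a Borel minimizer in its second argument (Brown & Purves, 1973). Since $\|Z_0-p\|\le\|Z_0-v\|$, we always have

$$\|p-v\|\le2\|\varepsilon_0\|/\sqrt k. \tag{2}$$

With $\Pi_x$ the orthogonal projector onto $V_q(x)$, the rule is

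$$\widehat v=p+\Pi_p(Z_1-p). \tag{3}$$

The unit circle with $q=2$ illustrates the lower bound. Take three consecutive points at spacing $\eta$, where $r^{-1/4}\ll\eta\ll k^{-1/2}$. Their pilot laws nearly coincide, so one pair $(A,b)$ must have bias $O(r^{-1/2})$ at all three. Their first difference is nearly tangent and has length about $\eta$. Their second difference is normal and has length about $\eta^2$. Both lengths far exceed the permitted bias. Hence $A$ must preserve both directions, and $\|A\|_F^2\ge2-o(1)$. Appendix A.1 gives the proof for every $M$ and $q$.

### 3.1 The exact constant at the square-root budget

Write $P_x$ for the orthogonal projector onto $T_xM$. In any chart with $h(s)=x$, the second fundamental form is the symmetric bilinear map determined by

$$\mathrm{II}_x\big(Dh(s)w,Dh(s)w\big)=(I-P_x)D^2h(s)(w,w). \tag{4}$$

For an orthonormal basis $e_1,\dots,e_d$ of $T_xM$, put

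$$H_x=\sum_i\mathrm{II}_x(e_i,e_i),\qquad K_x=\tfrac12\sum_{i,j}\mathrm{II}_x(e_i,e_j)\,\mathrm{II}_x(e_i,e_j)^T .$$

These quantities do not depend on the basis. By (4), they and $\mathrm{II}_x(P_x\,\cdot,P_x\,\cdot)$ are continuous in $x$, and they satisfy $P_xH_x=0$ and $K_xP_x=0$.

**Theorem 3.2** (Curvature transition; Han et al., 2026)**.** *Suppose that $k\to\infty$ and $n/k^2\to\tau\in(0,\infty)$. Then*

$$nR_M(k,n-k)\longrightarrow\max_{x\in M}\Phi(x),\qquad \Phi(x)=d+\operatorname{tr}\{\tau K_x(I+\tau K_x)^{-1}\}.$$

*Moreover, with $t=r/k^2$, $B_p=tK_p(I+tK_p)^{-1}$ and $\mu_p=p+H_p/(2k)$, the rule*

$$\widehat v=\mu_p+(P_p+B_p)(Z_1-\mu_p) \tag{5}$$

*satisfies $n\,\mathbb E_v\|\widehat v-v\|^2\to\Phi(v)$ uniformly in $v\in M$.*

At this budget, any grid wide enough to reveal curvature is also visible to the pilot. We therefore replace differences by derivatives and move them onto the density. Appendix A.2 carries this out, with no condition on the rank of $K_x$.

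### 3.2 Non-Gaussian noise and finite smoothness

The grid argument does not use the form of the likelihood, which gives the following extension.

**Corollary 3.3** (Staircase under general noise)**.** *Theorem 3.1 remains true when $M$ is only $C^{q+1}$ and the independent noises have any fixed laws such that:*

- *$\varepsilon_0$ has a Lebesgue density and $\mathbb E\|\varepsilon_0\|^{2q+2}<\infty$;*
- *$\varepsilon_1$ has mean zero and covariance $I_N$.*

## 4 Discussion and conclusion

Table 1 lists the steps that the new arguments replace.

Table 1: Ingredients of the two proofs. Lemma numbers refer to the conference-submission version of Han et al.

| Step | Han et al. (2026) | This paper |
|---|---|---|
| Location of the lower bound | A buffered patch, with constant ranks for the staircase | One maximizing point |
| Effect of the pilot | Laplace approximation of all posterior moments (their Lemma A.1) | Overlap of finitely many densities |
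| Counting $D_q$ directions | Layered covariance limit, its nondegeneracy, interlacing (their Lemma A.2) | Finite differences |
| Critical constant | Posterior moments, block covariance, Schur complement (their Lemmas A.1, A.3, A.4) | Integration by parts, Cauchy–Schwarz |
| Upper bounds | Tube, expansion of the projection, tail event | Global Taylor bounds |

The staircase thus comes from a deterministic fact: an affine map that nearly fixes a fine grid on a manifold must nearly fix its osculating directions. The pilot only sets the mesh. Its distribution enters at the square-root budget, through the first two derivatives of its density. We have treated the two minimax laws for a fixed known manifold. The further results of Han et al., including those on quadratic readouts, uncertain geometry and growing dimension, are not reproved here.

## AI use statement

This paper was written by an AI system. The proofs are given in full in Appendix A and have not been formally verified.

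## Appendix guide

Appendix A.1 proves Theorem 3.1 and can be read alone. Appendix A.2 proves Theorem 3.2, and Appendix A.3 proves Corollary 3.3.

## A Proofs of the budget laws

### A.1 The risk staircase

The upper bound follows from a Taylor estimate valid for every pair of points of $M$. The lower bound first removes the pilot and then treats a deterministic problem on a grid.

**Lemma A.1** (Global Taylor bound)**.** *There is a constant $C$ such that, for all $x,v\in M$,*

$$\|(I-\Pi_x)(v-x)\|\le C\|v-x\|^{q+1}.$$

*Proof.* Cover $M$ by finitely many charts defined on balls. Choose the balls small enough that each chart has a Lipschitz inverse and bounded derivatives through order $q+1$. Let $\ell>0$ be a Lebesgue number of this cover.

If $\|v-x\|<\ell$, then $x=h(s)$ and $v=h(s+w)$ in a common chart, with $\|w\|=O(\|v-x\|)$. The Taylor terms of $h$ at $s$ of orders $1,\dots,q$ lie in $V_q(x)$, and the remainder is $O(\|w\|^{q+1})$. If $\|v-x\|\ge\ell$, the inequality holds with $C=\ell^{-q}$. □

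**Upper bound.** The rule (3) is Borel. Indeed, on each chart $\Pi_x=\lim_{\lambda\downarrow0}WW^T(\lambda I+WW^T)^{-1}$, where the columns of $W$ are the derivatives spanning $V_q(x)$. By (1), (2) and Lemma A.1, uniformly in $v$,

$$r\,\mathbb E_v\|\widehat v-v\|^2=\mathbb E_v\big[\dim V_q(p)+r\|(I-\Pi_p)(v-p)\|^2\big]\le D_q+\frac{C'r}{k^{q+1}}\,\mathbb E\|\varepsilon_0\|^{2q+2}.$$

The right side tends to $D_q$.

**Lower bound.** Choose $x$ with $\dim V_q(x)=D_q$ and a chart with $h(0)=x$. Set $\eta=(k^qr)^{-1/(4q)}$. Because $k^q/r\to0$,

$$\sqrt k\,\eta\to0,\qquad \sqrt r\,\eta^q\to\infty. \tag{6}$$

For $\gamma\in\Gamma=\{0,\dots,q\}^d$, let $v_\gamma=h(\eta\gamma)$, which is defined once $\eta$ is small. Put

$$m_n=\inf_{A,b}\ \frac1{|\Gamma|}\sum_{\gamma\in\Gamma}L(A,b;v_\gamma),$$

where the infimum is over *deterministic* matrices and vectors.

*Step 1: removing the pilot.* Let $f_\gamma$ be the density of $Z_0$ under $v_\gamma$. By (1), every pilot-affine rule satisfies

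$$r\sup_v\mathbb E_v\|\widehat v-v\|^2\ \ge\ \mathbb E_\omega\int\frac1{|\Gamma|}\sum_\gamma L\big(A(z,\omega),b(z,\omega);v_\gamma\big)f_\gamma(z)\,dz\ \ge\ m_n\int\min_\gamma f_\gamma .$$

Let $g$ be the density of $\varepsilon_0$. The shifts $\sqrt k(v_\gamma-x)$ tend to zero by (6), and translation is continuous in $L^1$. Hence

$$\int\min_\gamma f_\gamma\ \ge\ 1-\sum_\gamma\|f_\gamma-f_0\|_{L^1}=1-\sum_\gamma\big\|g\big(\cdot-\sqrt k(v_\gamma-x)\big)-g\big\|_{L^1}\longrightarrow1.$$

Thus $rR_M\ge(1-o(1))\,m_n$, and it remains to show that $\liminf m_n\ge D_q$.

*Step 2: differencing the bias.* Suppose instead that $m_n<m<D_q$ along a subsequence, for some constant $m$. Choose $(A_n,b_n)$ with average loss below $m$. Then

$$\|A_n\|_F^2\le m,\qquad (A_n-I)v_\gamma+b_n=O(r^{-1/2})\quad\text{for all }\gamma\in\Gamma. \tag{7}$$

Along a further subsequence, $A_n\to A_\infty$ with $\|A_\infty\|_F^2\le m$.

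Fix $\alpha$ with $1\le|\alpha|\le q$. The forward-difference weights $c_\gamma=(-1)^{|\alpha|-|\gamma|}\binom\alpha\gamma$, for $0\le\gamma\le\alpha$, satisfy

$$\sum_\gamma c_\gamma=0,\qquad \eta^{-|\alpha|}\sum_\gamma c_\gamma v_\gamma\longrightarrow\partial^\alpha h(0).$$

The limit holds because, by the fundamental theorem of calculus, the difference quotient is an average of $\partial^\alpha h$ over points of $[0,q\eta]^d$. Therefore

$$(A_\infty-I)\,\partial^\alpha h(0)=\lim\ \eta^{-|\alpha|}\sum_\gamma c_\gamma\{(A_n-I)v_\gamma+b_n\}=0,$$

since the expression under the limit is $O(\eta^{-q}r^{-1/2})=o(1)$ by (7) and (6).

So $A_\infty$ fixes an orthonormal basis of $V_q(x)$, which gives $\|A_\infty\|_F^2\ge D_q>m$. This contradiction proves Theorem 3.1. □

### A.2 The curvature transition

Write $\rho=\sqrt r\{(A-I)v+b\}$ for the scaled bias. By (1), the normalized risk is the squared $L^2$ norm of the pair $(A,\rho)$. For each $x\in M$ we define a pair $(A_*,\rho_*)$ of squared norm $\Phi(x)$. The upper bound shows that rule (5) converges to this pair. The lower bound shows that every bounded-risk rule has inner product $\Phi(x)+o(1)$ with it.

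Fix $x$ and an orthonormal basis $(e_i)$ of $T_xM$. Put $G_i=\langle\varepsilon_0,e_i\rangle$ and

$$Q_x=\tfrac12\{\mathrm{II}_x(P_x\varepsilon_0,P_x\varepsilon_0)-H_x\}=\tfrac12\sum_{i,j}\mathrm{II}_x(e_i,e_j)(G_iG_j-\delta_{ij}).$$

The Gaussian identity $\operatorname{Cov}(G_iG_j,G_{i'}G_{j'})=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$ gives $\mathbb E\,Q_xQ_x^T=K_x$. Define

$$B=\tau K_x(I+\tau K_x)^{-1},\qquad A_*=P_x+B,\qquad \rho_*=-\sqrt\tau\,(I-B)Q_x .$$

Since $BP_x=0$ and $\tau K_x(I-B)=B$,

$$\|A_*\|_F^2+\mathbb E\|\rho_*\|^2=d+\operatorname{tr}B^2+\operatorname{tr}\{(I-B)B\}=d+\operatorname{tr}B=\Phi(x). \tag{8}$$

#### A.2.1 Uniform risk of the shrinkage rule

For all $y,v\in M$, with $u=P_y(v-y)$,

$$(I-P_y)(v-y)=\tfrac12\mathrm{II}_y(u,u)+O(\|v-y\|^3), \tag{9}$$

where the constant depends only on $M$. To see this, use the cover in Lemma A.1 with $q=2$. If $y=h(s)$ and $v=h(s+w)$, then Taylor's formula and (4) show that the left side is $\frac12\mathrm{II}_y(Dh(s)w,Dh(s)w)+O(\|w\|^3)$. Also $u=Dh(s)w+O(\|w\|^2)$, which gives (9) for nearby pairs. For pairs at distance at least $\ell$, all terms are bounded and it suffices to enlarge the constant.

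The first-order condition for a nearest point is $P_p(Z_0-p)=0$. It gives the exact identity

$$P_p(v-p)=-P_p\varepsilon_0/\sqrt k .$$

Rule (5) has $A=P_p+B_p$, so $I-A=(I-B_p)(I-P_p)$. Apply (9) at $y=p$ and use (2). For every value of $\varepsilon_0$,

$$\rho=-\sqrt r\,(I-B_p)(I-P_p)(v-\mu_p)=-\sqrt t\,(I-B_p)Q_p+O\big(\|\varepsilon_0\|^3/\sqrt k\big).$$

Now let the target vary with the budget, with $v=v_n\to x$. For each fixed $\varepsilon_0$, (2) gives $p\to x$. Since $t\to\tau$, continuity gives $(A,\rho)\to(A_*,\rho_*)$. Moreover $\|A\|_F^2+\|\rho\|^2\le C(1+\|\varepsilon_0\|^6)$. Dominated convergence and (8) yield

$$r\,\mathbb E_{v_n}\|\widehat v-v_n\|^2\longrightarrow\Phi(x).$$

This holds along any subsequence of budgets and for any convergent targets. As $M$ is compact and $\Phi$ is continuous, the normalized risk converges to $\Phi$ uniformly. In particular, $\limsup rR_M\le\max\Phi$.

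#### A.2.2 Lower bound by integration by parts

Fix $x\in M$. Choose rules whose worst-case normalized risks are at most $rR_M+o(1)$. These risks are bounded, because the rule $\widehat v=Z_1$ shows that $rR_M\le N$.

**The prior.** Let $h_x$ be the chart that represents $M$ near $x$ as a graph over $T_xM$, in the basis $(e_i)$. Put $h(u)=h_x(\chi(u)u)$, where $\chi:\mathbb R^d\to[0,1]$ is smooth, equals one near $0$ and is supported in a small ball. Then $h:\mathbb R^d\to M$ is smooth with bounded derivatives, and

$$\partial_ih(0)=e_i,\qquad \partial_{ij}h(0)=\mathrm{II}_x(e_i,e_j).$$

Draw the target as $v=h(U)$, where $U=k^{-1/4}\xi$ and $\xi\sim N(0,I_d)$ is independent of the noises and the seed. Expectations now include $U$. By (1),

$$\mathcal R:=\mathbb E\|A\|_F^2+\mathbb E\|\rho\|^2\le rR_M+o(1),$$

so $A$ and $\rho$ are bounded in $L^2$.

**Two derivatives of the density.** The pair $(U,Z_0)$ has density

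$$f(u,z)\propto\exp\Big\{-\tfrac{\sqrt k}2\|u\|^2-\tfrac k2\|z-h(u)\|^2\Big\}.$$

Differentiate in $u$ and evaluate at $(U,Z_0)$, where $Z_0-h(U)=\varepsilon_0/\sqrt k$:

$$
\begin{aligned}
S_i&:=\frac{\partial_if}{\sqrt k\,f}=\langle\varepsilon_0,\partial_ih(U)\rangle-U_i,\\
S_{ij}&:=\frac{\partial_{ij}f}{k\,f}=S_iS_j-\langle\partial_ih(U),\partial_jh(U)\rangle+\frac{\langle\varepsilon_0,\partial_{ij}h(U)\rangle-\delta_{ij}}{\sqrt k}.
\end{aligned}
$$

Both are bounded in absolute value by $C(1+\|\varepsilon_0\|+\|\xi\|)^2$, and $U\to0$ pointwise. Dominated convergence gives the $L^2$ limits

$$S_i\to G_i,\qquad S_{ij}\to G_iG_j-\delta_{ij},\qquad \partial_ih(U)\to e_i,\qquad \partial_{ij}h(U)\to\mathrm{II}_x(e_i,e_j). \tag{10}$$

**Differentiating the bias.** For fixed $(z,\omega)$, the coefficients $A$ and $b$ do not depend on $u$. The bias and its derivatives are then bounded in $u$, while $f$ and its derivatives have Gaussian decay in $u$. Integrating by parts in $u$ once and twice gives

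$$\mathbb E[\rho S_i]=-\sqrt{r/k}\ \mathbb E[(A-I)\partial_ih(U)],\qquad \mathbb E[\rho S_{ij}]=\frac{\sqrt r}k\,\mathbb E[(A-I)\partial_{ij}h(U)]. \tag{11}$$

Fubini's theorem applies because each integrand is a product of $L^2$ variables.

Write $\bar A=\mathbb EA$. Since $A$ and $\rho$ are bounded in $L^2$, substituting the limits (10) changes each expectation in (11) by $o(1)$. In the first identity, the left side is bounded and $r/k\to\infty$. Hence $(\bar A-I)e_i\to0$ for each $i$, and so

$$\operatorname{tr}(\bar AP_x)=d+o(1). \tag{12}$$

In the second identity, $\sqrt r/k\to\sqrt\tau$. Multiplying on the right by $\frac12\mathrm{II}_x(e_i,e_j)^T$ and summing over $i,j$ gives

$$\mathbb E[\rho\,Q_x^T]=\sqrt\tau\,(\bar A-I)K_x+o(1). \tag{13}$$

**The sharp constant.** By (13) and $\tau K_x(I-B)=B$,

$$\mathbb E\langle\rho,\rho_*\rangle=-\sqrt\tau\operatorname{tr}\{\mathbb E[\rho\,Q_x^T](I-B)\}=\operatorname{tr}B-\operatorname{tr}(\bar AB)+o(1).$$

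By (12), $\mathbb E\langle A,A_*\rangle_F=d+\operatorname{tr}(\bar AB)+o(1)$. The unknown matrix $\bar A$ cancels in the sum:

$$\mathbb E\langle A,A_*\rangle_F+\mathbb E\langle\rho,\rho_*\rangle=\Phi(x)+o(1).$$

By Cauchy–Schwarz and (8), the left side is at most $\sqrt{\mathcal R\,\Phi(x)}$. Since $\Phi(x)\ge d>0$, it follows that $\liminf rR_M\ge\liminf\mathcal R\ge\Phi(x)$. Choosing $x$ to maximize $\Phi$ completes the proof of Theorem 3.2. □

### A.3 General noise and finite smoothness

We check what Appendix A.1 uses. Identity (1) needs only the independence, mean and covariance of $\varepsilon_1$. The upper bound needs $q+1$ continuous derivatives of the charts and $\mathbb E\|\varepsilon_0\|^{2q+2}<\infty$. Step 1 of the lower bound needs continuity of translation in $L^1$, which holds for every density $g$. Step 2 is deterministic and needs $q$ continuous derivatives. The hypotheses of Corollary 3.3 supply all of these. □
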